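\documentclass[10pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Htwo}{\mathcal{H}^2}
\newcommand{\Ptwo}{\mathcal{P}_2(\mathbb{R})}
\newcommand{\tW}{\tilde W}
\newcommand{\tF}{\tilde{\mathcal{F}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Fourth Order Barrier for Mean Field Games with Small Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

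\begin{document}

\begin{abstract}
We consider a one-dimensional mean field game with quadratic running cost, convex and weakly monotone terminal cost, and common noise of size $\eps$, under the regularity assumptions of Ahuja, Ren and Yang. Their first order strategy is built from one game without common noise, and its Nash gap is $O(\eps^4)$. We ask how much can be gained by solving $N$ such games before play starts. For a standard normal initial state and $\eps$ small in terms of $N$, the best worst-case gap is, up to constant factors, $\eps^4\exp(-\Theta((\log N)^{1/\gamma}))$, where $\gamma=2$ without individual noise and $\gamma=3$ with it. Polynomially many games do not improve the exponent $4$. For $4<p<6$, the number needed for a gap $\eps^p$ is $\exp(\Theta(|\log\eps|^\gamma))$. The lower bound allows adaptive and randomized methods with unlimited computation. The upper bound holds for every square integrable initial state and counts only the games solved.
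\end{abstract}

\maketitle

\section{Introduction}

Mean field games (MFG), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, describe a continuum of players who interact through the distribution of their states. We work with the model
\begin{equation}\label{mfg}
\begin{cases}
\alpha^*\in\arg\min_\alpha \E\left[\int_0^T\frac{\alpha_t^2}{2}\,dt+g(X_T^\alpha,m_T)\right],\\
dX^\alpha_t=\alpha_t\,dt+\sigma\,dW_t+\eps\,d\tW_t,\quad X_0^\alpha=\xi,\\
m_T=\Law(X_T^{\alpha^*}\mid\tW),
\end{cases}
\end{equation}
called the $\eps$-MFG. Here $W$ is the individual noise and $\tW$ is the common noise. The $0$-MFG is a system of two partial differential equations. For $\eps>0$ the distribution is random and becomes a state variable, so one would like to approximate the $\eps$-MFG by solving $0$-MFGs only.

Ahuja, Ren and Yang \cite{ARY} did this for terminal costs that are convex and weakly monotone in the sense of \cite{Ahuja}. They solve one $0$-MFG, linearize around it, and prove that the resulting strategy is an $O(\eps^2)$-Nash equilibrium. Lasry, Lions and Seeger \cite{LLS} justify a small noise expansion on a finite state space. In macroeconomics, linearization by means of deterministic transition paths is a standard method \cite{BKM}, and higher order perturbation schemes are available \cite{BBEG}. These works concern particular approximations. Hardness results are known for other mean field problems: computing equilibria of finite state games without monotonicity \cite{YGH}, and learning in mean field control with many states \cite{HHK}. We know of no earlier lower bound for general approximation methods in the small noise regime.

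Our aim is to find the best accuracy that any method based on $0$-MFGs solved in advance can guarantee under the assumptions of \cite{ARY}. A method may solve $N$ games without common noise, from initial times and distributions of its choice. Each solution comes with full knowledge of $g$ near its terminal distribution. The method then outputs a strategy, which may depend on the whole past of both noises. Let $\Err(N,\eps)$ be the smallest Nash gap that can be guaranteed in this way.

Strong convexity shows easily that the strategy of \cite{ARY} has gap $O(\eps^4)$, so $\Err(1,\eps)=O(\eps^4)$. Our main result is that further games help very little. Set
\begin{equation}\label{gamma}
\gamma=\begin{cases}2&\text{if }\sigma=0,\\ 3&\text{if }\sigma>0,\end{cases}
\qquad \ell_N=(\log 2N)^{1/\gamma}.
\end{equation}
For a standard normal initial state we prove that
\begin{equation}\label{main}
\tfrac12\,\eps^4e^{-C\ell_N}\le \Err(N,\eps)\le C\eps^4e^{-c\ell_N}
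\qquad\text{whenever }0<\eps\le e^{-C\ell_N}.
\end{equation}
Thus one game gives the exponent $4$, and polynomially many in $1/\eps$ give no better exponent. To reach $\eps^p$ with $4<p<6$, it is necessary and sufficient to solve $\exp(\Theta(|\log\eps|^\gamma))$ games. This happens although the state and the common noise are scalar and the equilibrium is unique and stable. Individual noise makes the problem harder.

The exponent $\gamma$ comes from the way the population remembers common shocks. To first order, a unit shock at time $s$ moves the players who end at $x$ by an average amount $v_s(x)$. At accuracy $e^{-n}$, the functions $v_s$ span about $n$ dimensions in the worst case when $\sigma=0$. When $\sigma>0$, diffusion records the age of a recent shock in the spatial frequencies, and they can span about $n^2$ dimensions. Covering the likely terminal distributions then takes $\exp(\Theta(n^\gamma))$ points. Most of the work lies in proving these dimension estimates in both directions, and in showing that a solved game reveals the cost near only one of the points.

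Several tools are borrowed. Hiding signs in disjoint bumps, and choosing any instance consistent with the data, are standard in information-based complexity \cite{TWW}. Local oracles go back to \cite{NY}, and quantization is linked to complexity on infinite-dimensional spaces in \cite{CDMR}. Gao, Li and Wellner \cite{GLW} proved that the Laplace transform of white noise has small ball exponent of order $|\log\delta|^3$; see also \cite{AGKLS}. Our example for $\sigma>0$ realizes their process in the response of a game. We use their determinant method, with nodes spaced as in Newman's rational approximation of $|x|$ \cite{Newman}.

Section \ref{sec:model} describes the game and the methods allowed. Section \ref{sec:main} states the bounds. Section \ref{sec:resolve} treats a second strategy proposed in \cite{ARY}, which solves games during play and so is not covered by \eqref{main}. The longer proofs are in the appendices.

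\section{Mean field game with common noise}\label{sec:model}

\subsection{Notations and assumptions}
Fix $K>0$ and $\sigma\ge0$, and let $0\le\eps\le1$. Positive constants $C,c$ depend only on $K$ and $\sigma$, and may change from line to line. We take $T=1$. A general horizon reduces to this on replacing $(g,\sigma,\eps)$ by $(Tg,\sigma\sqrt T,\eps\sqrt T)$.

The probability space is a product $\Omega^0\times\tilde\Omega$. The first factor carries the square integrable initial state $\xi$ and an independent Brownian motion $W$. The second carries the Brownian motion $\tW$. Let $(\F_t)$ and $(\tF_t)$ be the augmented filtrations of $(\xi,W,\tW)$ and of $\tW$, and write $\E_t=\E[\,\cdot\mid\F_t]$. Controls belong to the space $\Htwo$ of progressively measurable processes with $\|\alpha\|^2=\E\int_0^1\alpha_t^2dt<\infty$.

For a random variable $Z$, we write $\|Z\|_q$ for its $L^q$ norm. We write $|Z|_q$ and $\Law^0(Z)$ for its $L^q$ norm and its law on $\Omega^0$, with the common noise held fixed. Let $H$ be the Hilbert space of square integrable functions of $(\xi,W)$.

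The space $\Ptwo$ carries the quadratic Wasserstein distance, and $\partial_m$ is the Lions derivative. Adding a function of $m$ to $g$ does not affect the game, so we take $g(0,m)=0$. Let $\G_K$ be the class of costs for which $f=\partial_xg$ has the following properties, where $Z,Z'$ are arbitrary square integrable random variables.
\begin{itemize}
\item[(A1)] $f$ is nondecreasing in $x$, and
$\E[(f(Z,\Law(Z))-f(Z',\Law(Z')))(Z-Z')]\ge0$.
\item[(A2)] $f$ is differentiable in $(x,m)$, with $|\partial_xf|\le K$ and $\|\partial_mf(x,\Law(Z))(Z)\|_2\le K$. For every $m$, the map $(x,z)\mapsto\partial_mf(x,m)(z)$ is $C^1$.
\item[(A3)] The maps sending $(x,Z)$ to
\[
\partial_xf(x,\Law(Z))\in\R,\qquad \partial_mf(x,\Law(Z))(Z)\in L^2,\qquad \partial_z\partial_mf(x,\Law(Z))(Z)\in L^2
\]
are $K$-Lipschitz for the distance $|x-x'|+\|Z-Z'\|_2$.
\end{itemize}
These are Assumptions 1--6 of \cite{ARY}. They make $G(Z)=f(Z,\Law^0(Z))$ monotone and $2K$-Lipschitz on $H$.

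\subsection{The Nash gap}
For $\alpha\in\Htwo$ put
\[
X^\alpha=\xi+\int_0^1\alpha_t\,dt+\sigma W_1+\eps\tW_1,\qquad m^\alpha=\Law^0(X^\alpha),\qquad
\mathcal J(\alpha\mid m)=\tfrac12\|\alpha\|^2+\E g(X^\alpha,m).
\]
The \emph{Nash gap} and the \emph{residual} of $\alpha$ are
\[
\Gap_g(\alpha)=\mathcal J(\alpha\mid m^\alpha)-\inf_{\beta\in\Htwo}\mathcal J(\beta\mid m^\alpha),
\qquad R_g(\alpha)_t=\alpha_t+\E_t[G(X^\alpha)].
\]
So $\alpha$ is a $\delta$-Nash equilibrium in the sense of \cite{ARY} exactly when $\Gap_g(\alpha)\le\delta$.

\begin{lem}\label{lem:gap}
For $g\in\G_K$ and $\alpha,\alpha'\in\Htwo$,
\[
\frac{\|R_g(\alpha)\|^2}{2(1+K)}\le\Gap_g(\alpha)\le\frac{\|R_g(\alpha)\|^2}{2},
\qquad \|\alpha-\alpha'\|\le\|R_g(\alpha)-R_g(\alpha')\|.
\]
\end{lem}

\begin{proof}
The functional $\mathcal J(\cdot\mid m^\alpha)$ is $1$-strongly convex. Its gradient is $(1+K)$-Lipschitz and equals $R_g(\alpha)$ at $\alpha$. This gives the bounds on the gap. The last inequality follows from (A1) and the identity
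\[
\langle R_g(\alpha)-R_g(\alpha'),\alpha-\alpha'\rangle
=\|\alpha-\alpha'\|^2+\E[(G(X^\alpha)-G(X^{\alpha'}))(X^\alpha-X^{\alpha'})].\qedhere
\]
\end{proof}

Being Lipschitz and strongly monotone, $R_g$ has a unique zero. This is the equilibrium $\hat\alpha^\eps$. The same argument gives a unique equilibrium on any interval $[s,1]$ from any initial law.

\subsection{Methods based on games without common noise}
Two costs have the same \emph{germ} at $\nu\in\Ptwo$ if they agree on $\R\times O$ for some neighborhood $O$ of $\nu$.

\begin{definition}
A \emph{query} is a pair $(s,\mu)\in[0,1]\times\Ptwo$. Its \emph{answer} consists of the terminal law of the $0$-MFG on $[s,1]$ with initial law $\mu$, and the germ of $g$ at that terminal law.
\end{definition}

The answer determines the equilibrium of this game and its linearization. For $s=1$ it gives the function $g(\cdot,\mu)$ and all derivatives of $g$ that exist at $\mu$. Direct evaluations of the cost are therefore queries too.

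\begin{definition}
An \emph{$N$-query method} knows $K,\sigma,\eps$ and the law of $\xi$. It makes at most $N$ queries, each depending arbitrarily on the earlier answers, and then outputs a control $\alpha\in\Htwo$. It may be randomized. We set
\[
\Err(N,\eps)=\inf_{\text{methods}}\ \sup_{g\in\G_K}\ \mathbf E\,\Gap_g(\alpha),
\]
where $\mathbf E$ averages over the randomization of the method.
\end{definition}

The output need not have a finite description. In particular, it may be generated by any feedback in the state and the distribution for which the dynamics have a strong solution.

\section{Asymptotic analysis of the minimal gap}\label{sec:main}

\subsection{The first order strategy}
Let $(X_t)$ be the equilibrium state of the $0$-MFG, and put $X=X_1$ and $\nu=\Law(X)$. The equilibrium control is $-Y_t$, where $Y_t=\E_t[G(X)]$. Define operators on $H$ by
\[
a=\partial_xf(X,\nu),\qquad Bu=\hat\E[\partial_mf(X,\nu)(\hat X)\hat u],\qquad A=a+B,\qquad Q_su=\int_s^1\E_t[u]\,dt.
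\]
Here $a$ acts by multiplication, and $\hat\E$ integrates an independent copy $(\hat X,\hat u)$ of $(X,u)$. The assumptions give $0\le a\le K$, $|Bu|_\infty\le K|u|_2$, and the pointwise bound
\begin{equation}\label{taylor}
|G(X+u)-G(X)-Au|\le\tfrac K2(|u|+|u|_2)^2 .
\end{equation}
With (A1) this yields $\langle Au,u\rangle\ge0$, first for bounded $u$ and then on $H$. The operator $Q_s$ is self-adjoint with $0\le Q_s\le I$. Hence
\[
(I+Q_sA)^{-1}=I-Q_s^{1/2}(I+Q_s^{1/2}AQ_s^{1/2})^{-1}Q_s^{1/2}A
\]
exists and has norm at most $1+2K$. The same holds with $a$ in place of $A$. Set
\begin{equation}\label{first}
u_s=(I+Q_sA)^{-1}1,\qquad U=\int_0^1u_s\,d\tW_s,\qquad \beta^\eps_t=-Y_t-\eps\,\E_t[AU].
\end{equation}
Since $\E_t[AU]=\int_0^t\E_t[Au_s]\,d\tW_s$, the stochastic Fubini theorem gives
\begin{equation}\label{terminal}
U=\tW_1-\int_0^1\E_t[AU]\,dt,\qquad X^{\beta^\eps}=X+\eps U.
\end{equation}
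Thus $U$ is the terminal state of the linear variational equation of \cite{ARY}, and $\beta^\eps$ is their first order strategy. All these objects are determined by the answer to the query $(0,\Law(\xi))$.

\begin{prop}\label{prop:first}
For every $g\in\G_K$ we have $|u_s|_\infty\le C$, $\|U\|_8\le C$, and
\[
\|R_g(\beta^\eps)\|\le C\eps^2,\qquad \Gap_g(\beta^\eps)\le C\eps^4,\qquad
\E\,|X^{\hat\alpha^\eps}-X-\eps U|_2^4\le C\eps^8.
\]
\end{prop}

\begin{proof}
The proof is in Appendix \ref{app:first}.
\end{proof}

\subsection{The lower bound}
We first need a game whose population responds to the common noise in many independent directions. Recall $\gamma$ and $\ell_N$ from \eqref{gamma}.

\begin{prop}\label{prop:base}
Let $\xi$ be standard normal. There is $g_*\in\G_{K/2}$, for which the expectation in \textup{(A1)} is at least $\frac K8\|Z-Z'\|_2^2$, with the following property. For every large integer $n$, and $d=n^{\gamma-1}$, there is a smooth $\vp:\R\to\R^d$ whose first three derivatives are bounded by $e^{Cn}$, such that
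\[
k(s)=\E[\vp'(X)u_s]\quad\text{and}\quad\Sigma=\int_0^1k(s)k(s)^\top ds
\quad\text{satisfy}\quad \det\Sigma\ge e^{-Cnd}.
\]
Here $X$ and $u_s$ are those of $g_*$.
\end{prop}

\begin{proof}
The construction is in Appendix \ref{app:base}.
\end{proof}

Perturbing $g_*$ gives our first main result.

\begin{thm}\label{thm:lower}
Let $\xi$ be standard normal. There is $C$ such that, for all $N\ge1$ and $0<\eps\le e^{-C\ell_N}$, some finite nonempty family $\mathcal C\subset\G_K$ has these two properties.
\begin{itemize}
\item[(i)] Every query has at most two possible answers as $g$ ranges over $\mathcal C$.
\item[(ii)] For every $\alpha\in\Htwo$, the proportion of $g\in\mathcal C$ with $\Gap_g(\alpha)\le\eps^4e^{-C\ell_N}$ is at most $e^{-2N}$.
\end{itemize}
Consequently,
\[
\Err(N,\eps)\ge\tfrac12\,\eps^4e^{-C\ell_N}.
\]
\end{thm}

\begin{proof}
Properties (i) and (ii) are proved in Appendix \ref{app:lower}. By (i), a deterministic method has at most $2^N$ outputs on $\mathcal C$. By (ii), its gap exceeds $\eps^4e^{-C\ell_N}$ except on a proportion at most $2^Ne^{-2N}<\frac12$ of $\mathcal C$. This bounds its average gap over $\mathcal C$ from below, and that bound passes to randomized methods.
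\end{proof}

\begin{remark}
Property (ii) is also a bound on storage. Suppose that strategies are described by $N$ bits in a format independent of $g$, for instance as the weights of a fixed neural network. Then the same worst-case bound holds even if the bits are chosen with complete knowledge of $g$.
\end{remark}

\subsection{The matching upper bound}
Let $P=\E[\,\cdot\mid X]$ be the projection of $H$ onto the subspace $H_X$ of functions of $X$, and put $v_s=Pu_s$. The next result shows that no game responds in many more directions than $g_*$ does.

\begin{prop}\label{prop:width}
For every square integrable $\xi$, every $g\in\G_K$ and every $n\ge1$, there is a subspace $S_n\subset H_X$ with
\[
\dim S_n\le Cn^{\gamma-1},\qquad \int_0^1\dist(v_s,S_n)^2\,ds\le C4^{-n}.
\]
\end{prop}

\begin{proof}
The proof is in Appendix \ref{app:width}.
\end{proof}

\begin{thm}\label{thm:upper}
For every square integrable $\xi$, all $N\ge1$ and all $0<\eps\le1$,
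\[
\Err(N,\eps)\le C\left(\eps^4e^{-c\ell_N}+\eps^6\right).
\]
This bound is achieved by a deterministic method whose queries after the first all have $s=1$.
\end{thm}

\begin{proof}
The method and its analysis are in Appendix \ref{app:upper}.
\end{proof}

The two theorems give \eqref{main}, and they determine the cost of passing the exponent $4$.

\begin{cor}\label{cor}
Let $\xi$ be standard normal, and let $\eps\to0$.
\begin{itemize}
\item[(i)] If $N\ge1$ and $\log N=o(|\log\eps|^\gamma)$, then $\Err(N,\eps)=\eps^{4+o(1)}$. This includes every $N$ that is polynomial in $1/\eps$.
\item[(ii)] Let $N_p(\eps)=\inf\{N:\Err(N,\eps)\le\eps^p\}$. For every $p>4$ there is $c_p>0$ such that $\log N_p(\eps)\ge c_p|\log\eps|^\gamma$ for small $\eps$. If $4<p<6$, then also $\log N_p(\eps)\le C|\log\eps|^\gamma$ for small $\eps$.
\end{itemize}
\end{cor}

\begin{proof}
In (i) we have $\ell_N=o(|\log\eps|)$, so \eqref{main} applies. For (ii), if $C\ell_N\le\min(1,\frac{p-4}2)|\log\eps|$, then Theorem \ref{thm:lower} gives $\Err(N,\eps)\ge\frac12\eps^{(p+4)/2}>\eps^p$. If $c\ell_N\ge2|\log\eps|$, then Theorem \ref{thm:upper} gives $\Err(N,\eps)\le2C\eps^6$.
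\end{proof}

\begin{remark}
These are worst-case statements over $\G_K$, and the family $\mathcal C$ depends on $N$ and $\eps$. They do not exclude better expansions under uniform bounds on more derivatives of $g$. We do not determine the order of $\log N_p$ for $p\ge6$. Theorem \ref{thm:upper} makes no claim about running time.
\end{remark}

\section{Connection to the re-solving strategy}\label{sec:resolve}

In \cite{ARY} it is also proposed that at each time $t$ the players solve the $0$-MFG on $[t,1]$ from the observed distribution and apply its initial control. Call this strategy $\bar\alpha^\eps$. It makes its queries after seeing the noise, so Theorem \ref{thm:lower} does not apply, and we prove no general lower bound for methods of that kind. This particular strategy nevertheless stops at the same order, already for one fixed smooth cost.

\begin{prop}
Let $\E\xi=0$ and $g(x,m)=xF(\bar m)$, where $\bar m$ is the mean of $m$. Assume that $F$ is smooth, $0\le F'\le K$, $|F''|\le K$, $F(0)=0$ and $F''(0)\ne0$. Then $g\in\G_K$, and both $\eps^{-4}\Gap_g(\beta^\eps)$ and $\eps^{-4}\Gap_g(\bar\alpha^\eps)$ have finite positive limits as $\eps\to0$.
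\end{prop}

\begin{proof}
Conditions (A1)--(A3) are immediate. As $g$ is linear in $x$, the gap equals $\frac12\|R_g\|^2$. We have $\E X=0$ and $u_s=(1+(1-s)F'(0))^{-1}$, so $U$ is a nondegenerate Gaussian variable depending only on $\tW$. Therefore
\[
\eps^{-2}R_g(\beta^\eps)_t=\eps^{-2}\E_t[F(\eps U)-\eps F'(0)U]\longrightarrow\tfrac12F''(0)\,\E_t[U^2]\quad\text{in }\Htwo .
\]

In the $0$-MFG started at time $t$ from a law with mean $y$, the control is $-w(t,y)$, where $w=F(y-(1-t)w)$. This function satisfies $w_t=ww_y$ and $w_{yy}=F''/(1+(1-t)F')^3$, with $F',F''$ evaluated at $y-(1-t)w$. Under $\bar\alpha^\eps$ the conditional mean solves $dy_t=-w(t,y_t)\,dt+\eps\,d\tW_t$ with $y_0=0$, so it tends to zero with $\eps$. It\^o's formula and bounded convergence give
\[
\eps^{-2}R_g(\bar\alpha^\eps)_t=\frac12\,\E_t\int_t^1w_{yy}(r,y_r)\,dr\longrightarrow
\frac{F''(0)}2\int_t^1\frac{dr}{(1+(1-r)F'(0))^3}\quad\text{in }\Htwo.
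\]
Neither limit is zero.
\end{proof}

\appendix

\section{The linear response and proof of Proposition \ref{prop:first}}\label{app:first}

\subsection{Formulas for the response}
There is a process $b_t\in[0,K]$, adapted to $(\xi,W)$, such that $b_1=a$ and $b_t-\int_0^tb_r^2dr$ is a martingale. For $\sigma=0$ take $b_t=a/(1+(1-t)a)$.

For $\sigma>0$ we use the classical Cole--Hopf solution of the control problem with terminal cost $g(\cdot,\nu)$. Its value function is
\[
w(t,y)=-\sigma^2\log\E\exp\left(-g(y+\sigma W_{1-t},\nu)/\sigma^2\right).
\]
It is smooth for $t<1$ and solves $w_t+\frac{\sigma^2}2w_{yy}=\frac12w_y^2$. The derivatives $w_y,w_{yy}$ are continuous up to $t=1$. Convexity and semiconcavity pass from the cost to the value function, so $0\le w_{yy}\le K$. We have $Y_t=w_y(t,X_t)$, and we take $b_t=w_{yy}(t,X_t)$. Differentiating the equation once and twice gives $dY_t=\sigma b_t\,dW_t$ and the required martingale property. Given $\xi$, the law of $(X_t)$ has density proportional to $\exp(-g(X_1,\nu)/\sigma^2)$ with respect to the law of $\xi+\sigma W$. In particular, given $(\xi,X)$, the path is a Brownian bridge.

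Put $J_t=\exp(-\int_t^1b_r\,dr)$ and $L_s=(I+Q_sa)^{-1}Q_s$.

\begin{lem}\label{lem:response}
For $h\in H$,
\begin{equation}\label{L}
L_sh=\int_s^1J_t\,\E_t[J_th]\,dt,\qquad u_s=1-L_s(a+Bu_s).
\end{equation}
If $\sigma>0$ and $h_1,h_2$ are bounded Borel functions with primitives $F_1,F_2$, then
\begin{equation}\label{cov}
\langle L_sh_1(X),h_2(X)\rangle=\sigma^{-2}\,\E\Cov(F_1(X),F_2(X)\mid\F_s).
\end{equation}
\end{lem}

\begin{proof}
Let $p_t=\E_t[J_th]$, so that $p_t-\int_0^tb_rp_r\,dr$ is a martingale. Let $z$ solve $\dot z=p-bz$ with $z_s=0$. Then $z_1=\int_s^1J_tp_t\,dt$. By the product rule, $p-bz$ is a local martingale on $[s,1]$. It is dominated by $C\sup_t|p_t|\in L^2$ and ends at $h-az_1$. Hence $z_1=Q_s(h-az_1)$, that is, $z_1=L_sh$. The second identity is a rearrangement of $(I+Q_sA)u_s=1$.

For $\sigma>0$, the Malliavin derivative of $X$ at time $t$ is $\sigma J_t$, and $X$ has a density given $\xi$. The Clark--Ocone formula gives
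\[
F_i(X)-\E_s[F_i(X)]=\sigma\int_s^1\E_t[J_th_i(X)]\,dW_t .
\]
Now \eqref{cov} follows from It\^o's isometry and \eqref{L}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:first}}
By \eqref{L}, $L_s$ is a contraction in $L^2$ and in $L^\infty$. Since $|Bu_s|_\infty\le K|u_s|_2\le C$, we get $|u_s|_\infty\le C$. Given $(\xi,W)$, the variable $U$ is centered Gaussian with bounded variance, so $\|U\|_8\le C$.

Let $\varrho=G(X+\eps U)-G(X)-\eps AU$. By \eqref{taylor}, $\|\varrho\|_4\le C\eps^2$. By \eqref{terminal}, $R_g(\beta^\eps)_t=\E_t[\varrho]$. This bounds the residual, and Lemma \ref{lem:gap} bounds the gap.

For the last estimate put
\[
\delta=\hat\alpha^\eps-\beta^\eps,\qquad x_t=\int_0^t\delta_r\,dr,\qquad D=G(X^{\hat\alpha^\eps})-G(X+\eps U),
\]
so that $\delta_t=-\E_t[D+\varrho]$. Write $[Z]_t=\E[Z^2\mid\tF_t]^{1/2}$, which equals $|Z|_2$ when $Z$ is $\F_t$-measurable. The properties of $G$ give $\E[x_1D\mid\tF_t]\ge0$ and $[D]_t\le2K[x_1]_t$. Therefore
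\begin{align*}
[x_1-x_t]_t^2\le\int_t^1[\delta_r]_t^2\,dr&=-\E[(x_1-x_t)(D+\varrho)\mid\tF_t]\\
&\le2K|x_t|_2[x_1]_t+[x_1-x_t]_t[\varrho]_t .
\end{align*}
Young's inequality yields $[x_1]_t\le C(|x_t|_2+[\varrho]_t)$, and hence $|\delta_t|_2\le C(|x_t|_2+[\varrho]_t)$. Gronwall's lemma, applied for each path of $\tW$, gives $|x_1|_2\le C\int_0^1[\varrho]_t\,dt$. Thus $\E|x_1|_2^4\le C\E\varrho^4\le C\eps^8$. \qed

\section{Proof of Proposition \ref{prop:base}}\label{app:base}

Put $\kappa=K/4$. We specify $f_*=\partial_xg_*$.

\subsection{Without individual noise}
Take $f_*(x,m)=\kappa(x+\frac12\sin x)$. Its derivative $a(x)=\kappa(1+\frac12\cos x)$ lies in $[K/8,3K/8]$ and is $K/8$-Lipschitz, so the conditions on $g_*$ hold. We have $\xi=X+f_*(X)$, so $X$ has a positive continuous density. Also $u_s=1/(1+(1-s)a(X))$.

For $1\le i\le n$ let $I_i=[\frac{i-1}n,\frac{i-1/2}n]$. Choose $\vp_i'\ge0$ smooth and supported in $1+I_i$, with $\E\vp_i'(X)=1$ and with $\vp_i',\vp_i'',\vp_i'''$ bounded by $Cn^3$. Put $\Xi_{il}=2n\int_{I_l}k_i(s)\,ds$. Bessel's inequality gives $\Sigma\ge\Xi\Xi^\top/(2n)$.

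Take independent random variables $x_1,\dots,x_n,s_1,\dots,s_n$, where $x_i$ has law $\vp_i'\,d\nu$ and $s_l$ is uniform on $I_l$. Put $a_i=a(x_i)$ and $t_l=1-s_l$. Then $\Xi_{il}=\E[1/(1+a_it_l)]$. Expanding the determinant and using Cauchy's formula,
\[
\det\Xi=\E\det\left[\frac1{1+a_it_l}\right]
=(-1)^{n(n-1)/2}\,\E\,\frac{\prod_{i<l}(a_l-a_i)(t_l-t_i)}{\prod_{i,l}(1+a_it_l)}.
\]
On $[1,2]$ we have $a'\le-c$. So for $i<l$ both $a_i-a_l$ and $t_i-t_l$ are at least $c(l-i)/n$. Moreover
\[
\prod_{i<l}\frac{l-i}n=\prod_{j=1}^{n-1}\frac{j!}{n^j}\ge e^{-n^2}.
\]
Hence $|\det\Xi|\ge e^{-Cn^2}$, and so $\det\Sigma\ge e^{-Cn^2}$.

\subsection{With individual noise}
Let $\lambda_l=e^{\sqrt l}$, and take
\[
F(x)=\kappa_0\sum_{l\ge1}\lambda_l^{-4}\cos(\lambda_lx),\qquad h=F',\qquad f_*(x,m)=\kappa x+h(x)\sin\bar m .
\]
The functions $h,h',h''$ are bounded by $C\kappa_0$. We fix $\kappa_0>0$ so small that the conditions on $g_*$ hold.

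The optimal state for the cost $\kappa x^2/2$ is centered, so it is the equilibrium state for $g_*$. Thus
\[
a=\kappa,\qquad Bu=h(X)\E u,\qquad J_t=\frac1{1+\kappa(1-t)},\qquad X=J_0\xi+\sigma\int_0^1J_t\,dW_t .
\]
By \eqref{L} we have $L_s\kappa=1-J_s$, and $\E[L_sh(X)]=0$ because $h$ is odd. It follows that
\begin{equation}\label{uexample}
\E u_s=J_s,\qquad u_s=J_s(1-L_sh(X)).
\end{equation}

Let $\Lambda$ be the variance of $X$, and let $\Lambda_s=\sigma^2\int_s^1J_t^2dt\le\Lambda$ be its conditional variance given $\F_s$. Gaussian characteristic functions give, for $\lambda,\lambda'>0$,
\begin{multline}\label{coscov}
2\,\E\Cov(\cos\lambda X,\cos\lambda'X\mid\F_s)\\
=e^{-\Lambda(\lambda-\lambda')^2/2}(1-e^{-\lambda\lambda'\Lambda_s})
+e^{-\Lambda(\lambda+\lambda')^2/2}(1-e^{\lambda\lambda'\Lambda_s}).
\end{multline}
The last term has modulus at most $e^{-\Lambda(\lambda^2+\lambda'^2)/2}$.

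Index the $d=n^2$ coordinates by $n^2<i\le2n^2$, and set
\[
\vp_i(x)=x+2\sigma^2\kappa_0^{-1}\lambda_i^4\cos(\lambda_ix).
\]
For these $i$ we have $e^n\le\lambda_i\le e^{2n}$, which gives the derivative bounds. We also have $|\lambda_i-\lambda_l|\ge e^n/(4n)$ for all $l\ne i$. Compute $k_i$ from \eqref{uexample}, \eqref{cov} and \eqref{coscov}, using $\E\sin(\lambda_iX)=0$. Apart from the first term of \eqref{coscov} with $l=i$, the terms of the series contribute at most $C\lambda_i^4\exp(-ce^{2n}/n^2)$ in total. Hence, uniformly in $i$ and $s$,
\[
k_i(s)=J_se^{-\lambda_i^2\Lambda_s}+O(\exp(-e^n)).
\]
Since $d\Lambda_s=-\sigma^2J_s^2ds$, this yields
\[
\Sigma_{il}=\sigma^{-2}\Xi_{il}+O(\exp(-e^n)),\qquad \Xi_{il}=\frac1{\lambda_i^2+\lambda_l^2}.
\]
Cauchy's formula gives
\[
\det\Xi=\prod_i\frac1{2\lambda_i^2}\ \prod_{i<l}\tanh^2(\sqrt l-\sqrt i).
\]
Here $\sqrt l-\sqrt i\ge(l-i)/(3n)$, and
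\[
\sum_{j\ge1}\log\coth\frac j{3n}\le3n\int_0^\infty\log\coth t\,dt\le Cn.
\]
Thus $\det\Xi\ge e^{-Cn^3}$. The matrix $\Xi$ is positive definite with trace at most one, so its least eigenvalue is also at least $e^{-Cn^3}$. For large $n$ this dominates the error $O(n^2\exp(-e^n))$ in operator norm. Therefore $\Sigma\ge\Xi/(2\sigma^2)$ and $\det\Sigma\ge e^{-Cn^3}$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $n$ be the least integer that is large enough for Proposition \ref{prop:base} and satisfies $e^{n^\gamma}\ge64N$. Then $n\le C\ell_N$. Take $g_*,d,\vp,k,\Sigma$ from that proposition; the objects $X,\nu,U,\beta^\eps$ refer to $g_*$. We shall choose
\[
\delta=e^{-C_1n},\qquad\eta=e^{-C_2n},\qquad\tau=e^{-C_3n}
\]
in this order, and assume $\eps\le\tau$. A constant $C$ may depend on the earlier choices but not on the later ones.

\medskip\noindent\emph{Step 1: cells of small probability.}
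Put
\[
\Phi(m)=\int\vp\,d(m-\nu),\qquad\Gamma_t=\int_0^tk(s)\,d\tW_s .
\]
The vector $\Gamma_1$ is Gaussian with covariance $\Sigma$. It lies in a given cube of side $\delta$ with probability at most $\delta^d(\det\Sigma)^{-1/2}$. Choose $C_1$ so that this is at most $e^{-nd}\le1/(64N)$.

Let $\chi:\R^d\to[0,1]$ be a product of smooth cutoffs, compactly supported in $(0,1)^d$ and equal to one on $[\frac1{8d},1-\frac1{8d}]^d$. We can choose it with first and second derivatives bounded by a polynomial in $d$. Note that $\int\chi^2\ge\frac34$. For $j\in\mathbb Z^d$ and a shift $y_0\in[0,1]^d$ put
\[
\chi_j(y)=\chi(y/\delta-j-y_0),\qquad p_j=\E[\chi_j(\Gamma_1)^2].
\]
The average of $\sum_jp_j$ over $y_0$ is $\int\chi^2$. So we can fix $y_0$ and a finite set $\mathcal I\subset\mathbb Z^d$ such that
\begin{equation}\label{weights}
\frac12\le\sum_{j\in\mathcal I}p_j\le1,\qquad \max_{j\in\mathcal I}p_j\le\frac1{64N}.
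\end{equation}

\medskip\noindent\emph{Step 2: the costs.}
For $\theta\in\{-1,0,1\}^{\mathcal I}$ define
\[
\Theta_\theta=\sum_{j\in\mathcal I}\theta_j\chi_j,\qquad
\psi_\theta(m)=\eta\eps^2\,\Theta_\theta(\Phi(m)/\eps),\qquad
g_\theta(x,m)=g_*(x,m)+x\psi_\theta(m).
\]
The $\chi_j$ have disjoint supports, so the first two derivatives of $\Theta_\theta$ are bounded by $e^{Cn}$. We have
\[
\partial_m\psi_\theta(m)(z)=\eta\eps\,\nabla\Theta_\theta(\Phi(m)/\eps)\cdot\vp'(z),
\]
and $\partial_z\partial_m\psi_\theta$ is the same expression with $\vp''$ in place of $\vp'$. Since $\Phi$ is $e^{Cn}$-Lipschitz and $\eps\le1$, the function $\psi_\theta$ satisfies (A2) and (A3) with constant $\eta e^{Cn}$. Choose $C_2>0$ so that this is at most $K/8$. Then $\psi_\theta$ changes the expectation in (A1) by at most $\frac K8\|Z-Z'\|_2^2$, and so $g_\theta\in\G_K$. Our family is
\[
\mathcal C=(g_\theta)_{\theta\in\{-1,1\}^{\mathcal I}}.
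\]

\medskip\noindent\emph{Step 3: proof of (i).}
The sets $O_j=\{m:\Phi(m)/\eps\in\operatorname{supp}\chi_j\}$, $j\in\mathcal I$, are closed and disjoint. Fix a query, and let $\nu_*$ be its terminal law for $g_*$. Choose $j$ such that $\nu_*\notin O_i$ for all $i\ne j$.

Let $g_\pm$ be the costs $g_\theta$ with $\theta_j=\pm1$ and all other coordinates zero. Let $\nu_\pm$ be the terminal laws of the query for these costs. If $\nu_\pm\notin O_j$, then the equilibrium for $g_\pm$ is also an equilibrium for $g_*$, so $\nu_\pm=\nu_*$ by uniqueness. In either case $\nu_\pm$ lies outside the closed set $\bigcup_{i\ne j}O_i$.

Hence every $g_\theta$ with $\theta_j=\pm1$ has the same germ at $\nu_\pm$ as $g_\pm$. By uniqueness it also has the same equilibrium. The answer therefore depends only on $\theta_j$.

\medskip\noindent\emph{Step 4: a good control determines most signs.}
Call $\alpha$ \emph{good for $\theta$} if $\|R_{g_\theta}(\alpha)\|\le\tau\eps^2$. For $\theta,\theta'\in\{-1,1\}^{\mathcal I}$ let
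\[
D(\theta,\theta')=\sum_{j:\,\theta_j\ne\theta_j'}p_j .
\]
We claim that, for $C_3$ large, $D(\theta,\theta')\le\frac18$ whenever some $\alpha$ is good for both.

For such an $\alpha$ we have $\|R_{g_*}(\alpha)\|\le(\tau+\eta)\eps^2\le2\eps^2$. Lemma \ref{lem:gap} and Proposition \ref{prop:first} give
\[
\|X^\alpha-X-\eps U\|_2\le\|\alpha-\beta^\eps\|\le C\eps^2 .
\]
Since $\E[\vp'(X)U\mid\tF_1]=\Gamma_1$, Taylor's formula for $\vp$ yields
\begin{equation}\label{features}
\|\Phi(m^\alpha)/\eps-\Gamma_1\|_2\le e^{Cn}\eps .
\end{equation}
Put $\Theta=(\Theta_\theta-\Theta_{\theta'})/2$. This function is $e^{Cn}$-Lipschitz, and
\begin{equation}\label{resdiff}
\|\Theta(\Gamma_1)\|_2^2=D(\theta,\theta'),\qquad
R_{g_\theta}(\alpha)_t-R_{g_{\theta'}}(\alpha)_t=2\eta\eps^2\,\E_t[\Theta(\Phi(m^\alpha)/\eps)].
\end{equation}
The conditional expectation could average the signs away, so we use only times $t\ge1-\tau$. For these times $\|\Gamma_1-\Gamma_t\|_2\le e^{Cn}\sqrt\tau$. Since $\E_t$ is an orthogonal projection and $\Theta(\Gamma_t)$ is in its range,
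\[
\|\E_t[\Theta(\Gamma_1)]-\Theta(\Gamma_1)\|_2\le\|\Theta(\Gamma_t)-\Theta(\Gamma_1)\|_2\le e^{Cn}\sqrt\tau .
\]
Combining this with \eqref{features} and \eqref{resdiff}, and integrating over $[1-\tau,1]$, we find
\[
2\tau\eps^2\ge\|R_{g_\theta}(\alpha)-R_{g_{\theta'}}(\alpha)\|
\ge2\eta\eps^2\sqrt\tau\left(\sqrt{D(\theta,\theta')}-e^{Cn}(\eps+\sqrt\tau)\right).
\]
As $\eps\le\tau$, this gives $\sqrt{D(\theta,\theta')}\le(\eta^{-1}+2e^{Cn})\sqrt\tau$. The claim follows for $C_3$ large.

\medskip\noindent\emph{Step 5: proof of (ii).}
Fix $\alpha$. We may assume that it is good for some $\theta'\in\{-1,1\}^{\mathcal I}$. For uniformly random signs $\theta$, the variable $D(\theta,\theta')$ is a sum of independent terms with values in $[0,p_j]$, and its mean is at least $\frac14$. By \eqref{weights}, $\sum p_j^2\le1/(64N)$. Step 4 and Hoeffding's inequality show that $\alpha$ is good for $\theta$ with probability at most
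\[
\exp\left(-\frac{2\,(1/8)^2}{\sum_jp_j^2}\right)\le e^{-2N}.
\]
By Lemma \ref{lem:gap}, $\alpha$ is good for $\theta$ whenever $\Gap_{g_\theta}(\alpha)\le\tau^2\eps^4/(2(1+K))$. Since $n\le C\ell_N$, we can choose the constant of the theorem so that $e^{-C\ell_N}\le\tau^2/(2(1+K))$. This proves (ii), and it also ensures that $\eps\le\tau$. \qed

\section{Proof of Proposition \ref{prop:width}}\label{app:width}

If $\sigma=0$, then $\xi=X+f(X,\nu)$, so $P=I$ and $v_s=(I+(1-s)A)^{-1}1$. This resolvent is a contraction, which gives $|\partial_s^nv_s|_2\le n!\,(2K)^n$. Divide $[0,1]$ into $\lceil4K\rceil$ equal intervals. On each, a Taylor polynomial of degree $n-1$ approximates $v_s$ within $2^{-n}$. The coefficients span the required space.

Now let $\sigma>0$. Let $M_s$ be the restriction of $PL_s$ to $H_X$, and put $\omega_s=1/\min(s,1-s)$. The main estimate is that $s\mapsto M_s$ is smooth on $(0,1)$, as an operator from bounded functions of $X$ to $H_X$, with
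\begin{equation}\label{Mder}
|\partial_s^jM_sh|_2\le j!\,\big(C(\omega_s+j)\big)^j\,|h|_\infty,\qquad j\ge1.
\end{equation}
We prove it by writing $M_s$ in terms of a density that depends explicitly on $s$.

\medskip\noindent\emph{Step 1: the density.}
To obtain bounds that do not depend on $\xi$, put
\[
\bar Y_t=\frac{Y_t-Y_0}\sigma=\int_0^tb_r\,dW_r,\qquad
\bar X_t=\frac{X_t-\xi+tY_0}\sigma=W_t-\int_0^t\bar Y_r\,dr .
\]
Fix $s\in(0,1)$, and write $x=\bar X_1$ and $y=\bar X_s$. Then $\bar Y_s$ is a function of $(\xi,y)$, and
\begin{gather*}
y=\int_0^s(1-(s-r)b_r)\,dW_r,\qquad x-y=-(1-s)\bar Y_s+\sqrt{1-s}\,Z,\\
Z=\frac1{\sqrt{1-s}}\int_s^1(1-(1-r)b_r)\,dW_r .
\end{gather*}
All these integrands are bounded by $1+K$. So for some $c_1>0$ depending only on $K$,
\begin{equation}\label{subg}
\E e^{c_1y^2/s}\le2,\qquad\E e^{c_1\bar Y_s^2}\le2,\qquad\E_s[e^{c_1Z^2}]\le2.
\end{equation}

Let $x'$ be a conditionally independent copy of $x$ given $(\xi,y)$, and put $X'=\sigma x'+\xi-Y_0$. For bounded $h_1,h_2$ with primitives $F_1,F_2$, let $\Psi_i=F_i(X)-F_i(X')$. This is a function of $(\xi,x,x')$ that does not involve $s$. By the Markov property and \eqref{cov},
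\begin{equation}\label{replica}
\langle M_sh_1(X),h_2(X)\rangle=\frac{\E[\Psi_1\Psi_2]}{2\sigma^2},\qquad
\|\Psi_1\|_4\le C|h_1|_\infty,\qquad\|\Psi_2\|_2\le\sqrt2\,\sigma|h_2(X)|_2 .
\end{equation}
The bound on $\Psi_1$ uses \eqref{subg}. The bound on $\Psi_2$ follows from the identity with $h_1=h_2$, since $L_s$ is a contraction.

Let $\pi_\xi$ be the law of $x$ given $\xi$. By the bridge property, $y$ given $(\xi,x)$ is normal with mean $sx$ and variance $s(1-s)$. Its density is
\[
q_s(x,y)=\frac1{\sqrt{2\pi s(1-s)}}\exp\left(-\frac{y^2}{2s}-\frac{(x-y)^2}{2(1-s)}+\frac{x^2}2\right).
\]
Given $\xi$, the density of $(x,x',y)$ with respect to $\pi_\xi(dx)\,\pi_\xi(dx')\,dy$ is therefore
\[
\rho_s=\frac{q_s(x,y)\,q_s(x',y)}{\int q_s(x'',y)\,\pi_\xi(dx'')}.
\]

\medskip\noindent\emph{Step 2: complex times.}
Hold $(\xi,x,x',y)$ fixed, and replace $s$ in this formula by a complex number $z$ with
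\[
|z-s|\le r:=\frac{c_0}{\omega_s+\bar Y_s^2},
\]
where $c_0\le\frac12$ will be chosen small. Put $\Delta=(x-y)^2/(1-s)$ and $\Delta'=(x'-y)^2/(1-s)$. Then
\[
\frac{\rho_z}{\rho_s}=\sqrt{\frac{s(1-s)}{z(1-z)}}\;
\frac{e^{\zeta_1y^2/s}\,e^{\zeta_2(\Delta+\Delta')}}{\E[e^{\zeta_2\Delta}\mid\xi,y]},
\qquad\zeta_1=\frac{z-s}{2z},\quad\zeta_2=\frac{s-z}{2(1-z)}.
\]
On the disc we have $|\zeta_1|\le c_0$, $|\zeta_2|\le c_0$ and $|\zeta_2|(1-s)\bar Y_s^2\le c_0$. Also $\Delta\le2(1-s)\bar Y_s^2+2Z^2$. For $c_0$ small, \eqref{subg} and Jensen's inequality give
\[
\left|\E[e^{\zeta_2\Delta}\mid\xi,y]-1\right|\le\E[e^{|\zeta_2|\Delta}\mid\xi,y]-1\le e^{2c_0}2^{2c_0/c_1}-1\le\tfrac12 .
\]
So the denominator is holomorphic and has no zero in the disc. Cauchy's estimate gives
\[
\frac{|\partial_s^j\rho_s|}{\rho_s}\le C\,j!\,r^{-j}\exp\big(c_0(y^2/s+\Delta+\Delta')\big).
\]
For $c_0$ small, \eqref{subg} and H\"older's inequality bound the $L^8$ norm of the exponential by $C$. They also give $\|\bar Y_s^2\|_{8j}\le Cj$, so $\|r^{-j}\|_8\le(C(\omega_s+j))^j$. Hence
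\[
\|\partial_s^j\rho_s/\rho_s\|_4\le j!\,\big(C(\omega_s+j)\big)^j,\qquad j\ge1 .
\]
By \eqref{replica} and H\"older's inequality with exponents $4,2,4$,
\[
\E\big|\Psi_1\Psi_2\,\partial_s^j\rho_s/\rho_s\big|\le j!\,\big(C(\omega_s+j)\big)^j\,|h_1|_\infty\,|h_2(X)|_2 .
\]
These bounds are locally uniform in $s$ for every $j$. Fubini's theorem therefore justifies differentiating the identity in \eqref{replica} under the integral, and Taylor's formula gives smoothness in operator norm. Bounded functions are dense in $H_X$, so \eqref{Mder} follows by duality.

\medskip\noindent\emph{Step 3: the interaction.}
We have $B=PB=BP$, so \eqref{L} gives
\begin{equation}\label{veq}
(I+M_sB)v_s=1-M_sa .
\end{equation}
On $H$, the operator $I+L_sB=(I+Q_sa)^{-1}(I+Q_sA)$ has an inverse of norm at most $C$. Since $(I+M_sB)P=P(I+L_sB)$, the operator $P(I+L_sB)^{-1}$ is a right inverse of $I+M_sB$ on $H_X$. If $(I+M_sB)v=0$, then $u=-L_sBv$ satisfies $Pu=v$ and $(I+L_sB)u=0$, so $v=0$. Thus $I+M_sB$ has an inverse of norm at most $C$.

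The function $a$ is bounded, and $B$ maps $L^2$ to $L^\infty$. So \eqref{Mder} applies to both $M_sa$ and $M_sB$, and $v_s$ is smooth on $(0,1)$. Differentiating \eqref{veq},
\[
(I+M_sB)\,\partial_s^jv_s=-(\partial_s^jM_s)a-\sum_{i=1}^j\binom ji(\partial_s^iM_s)B\,\partial_s^{j-i}v_s .
\]
Let $\Lambda=C(\omega_s+n)$, with the constant of \eqref{Mder}, and put $e_j=|\partial_s^jv_s|_2/(j!\,\Lambda^j)$. Then $e_0\le C$, and $e_j\le C(1+\sum_{i<j}e_i)$ for $1\le j\le n$. By induction $e_j\le C^{j+1}$, and so
\begin{equation}\label{vder}
|\partial_s^nv_s|_2\le n!\,\big(C(\omega_s+n)\big)^n .
\end{equation}

\medskip\noindent\emph{Step 4: the subspace.}
Write $[4^{-n},\frac12]$ as the union of the intervals $[2^{-i-1},2^{-i}]$ with $1\le i<2n$. Divide the $i$th interval into $O(1+n2^{-i})$ equal pieces $I$, each satisfying $|I|\sup_IC(\omega_s+n)\le\frac12$ with the constant of \eqref{vder}. Reflect this partition about $\frac12$. We obtain $O(n)$ intervals covering $[4^{-n},1-4^{-n}]$.

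On each interval, \eqref{vder} shows that a Taylor polynomial of degree $n-1$ approximates $v_s$ within $2^{-n}$. Let $S_n$ be the span of all $O(n^2)$ coefficients. Since $|v_s|_2\le C$, the two remaining intervals contribute at most $C4^{-n}$ to the integral. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\noindent\emph{Step 1: the method.}
Fix $n\ge1$. The first query is $(0,\Law(\xi))$. Its answer determines $X$, $U$ and $(v_s)$, and so allows us to choose $S_n$ as in Proposition \ref{prop:width}. Let $\mathcal N$ be a maximal $2^{-n}$-separated subset, containing $0$, of the ball of radius $2^n$ in $S_n$. It has at most $(1+2\cdot4^n)^{\dim S_n}$ elements.

Make the queries $(1,\Law(X+\eps w))$ for $w\in\mathcal N$. The total number of queries is at most $\exp(C_0n^\gamma)$ for a constant $C_0$. Choose any $\tilde g\in\G_K$ consistent with all the answers, and output the equilibrium $\tilde\alpha$ of the $\eps$-MFG with cost $\tilde g$. We show that
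\begin{equation}\label{goal}
\Gap_g(\tilde\alpha)\le C(\eps^416^{-n}+\eps^6).
\end{equation}
The theorem follows by taking the largest $n$ with $\exp(C_0n^\gamma)\le N$. If there is none, then $N$ is bounded and we output $\beta^\eps$ instead.

\medskip\noindent\emph{Step 2: the distance to the queried laws.}
Let $v=PU=\int_0^1v_s\,d\tW_s$, a centered Gaussian vector in $H_X$. Put $\rho=\dist(v,\mathcal N)$, and let $\Pi$ be the projection onto $S_n$. Treating the cases $|v|_2\le2^n$ and $|v|_2>2^n$ separately,
\[
\rho\le|v-\Pi v|_2+2^{-n}(1+|v|_2^2).
\]
Proposition \ref{prop:width} gives $\E|v-\Pi v|_2^2\le C4^{-n}$. The fourth moment of the norm of a centered Gaussian vector is at most three times the square of its second moment. Hence $\E\rho^4\le C16^{-n}$.

The costs $g$ and $\tilde g$ have the same $X$ and $U$. Proposition \ref{prop:first}, applied to $\tilde g$, shows that $D=|X^{\tilde\alpha}-X-\eps U|_2$ satisfies $\E D^4\le C\eps^8$.

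\medskip\noindent\emph{Step 3: the error in the cost.}
Fix $x\in\R$ and a path of the common noise. With $\tilde f=\partial_x\tilde g$, consider
\[
F(Z)=(f-\tilde f)(x,\Law(Z)).
\]
This function has a $2K$-Lipschitz gradient on $L^2$. It vanishes near $X+\eps w$ for every $w\in\mathcal N$, and in particular near $X$. Therefore
\begin{equation}\label{two}
|F(X+\eps v)|\le K\eps^2\rho^2,\qquad
|F(X^{\tilde\alpha})-F(X+\eps U)|\le2KD(\eps|U|_2+D).
\end{equation}
We claim that also
\begin{equation}\label{three}
|F(X+\eps U)-F(X+\eps v)|\le C\eps^3|U|_4^3 .
\end{equation}

For $\sigma=0$ we have $U=v$, so let $\sigma>0$. Write $\phi_m(z)=\partial_m(f-\tilde f)(x,m)(z)$. The law $\nu$ has a positive density and $F$ vanishes near $X$, so $\phi_\nu\equiv0$.

If $m$ has a positive density, then $\phi_m$ and $\phi_m'$ are $2K$-Lipschitz. To see this, take $Z$ with law $m$, and obtain $Z'$ with the same law by exchanging two small intervals of equal mass around two given points. Apply (A3) to $Z,Z'$ and let the mass tend to zero.

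Enlarge $\Omega^0$ by an independent standard normal variable $\zeta$, and write $\E^0$ for the expectation on the enlarged space. For $r>0$ and $0\le\lambda\le1$ put
\[
\hat U=U-v,\qquad Z_\lambda=X+\eps v+\lambda\eps\hat U+r\zeta,\qquad\phi_\lambda=\phi_{\Law^0(Z_\lambda)} .
\]
The law of $Z_\lambda$ has a positive density. The variable $Z_0$ is a function of $(X,\zeta)$, and $\E^0[\hat U\mid X,\zeta]=0$. Hence
\[
\frac d{d\lambda}F(Z_\lambda)=\eps\,\E^0[\phi_\lambda(Z_\lambda)\hat U]
=\eps\,\E^0[(\phi_\lambda(Z_\lambda)-\phi_\lambda(Z_0))\hat U].
\]
Taylor's formula gives
\[
|\phi_\lambda(Z_\lambda)-\phi_\lambda(Z_0)|\le\eps|\phi_\lambda'(Z_\lambda)|\,|\hat U|+K\eps^2\hat U^2 .
\]
By (A3) and $\phi_\nu'\equiv0$, we have $|\phi_\lambda'(Z_\lambda)|_2\le2K|Z_\lambda-X|_2\le2K(\eps|U|_2+r)$. Thus
\[
|F(Z_1)-F(Z_0)|\le2K\eps^2(\eps|U|_2+r)|\hat U|_4^2+K\eps^3|\hat U|_3^3 .
\]
Letting $r\to0$ and using $|\hat U|_4\le2|U|_4$ proves \eqref{three}.

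\medskip\noindent\emph{Step 4: the gap.}
Since $R_{\tilde g}(\tilde\alpha)=0$, we have
\[
R_g(\tilde\alpha)_t=\E_t[(f-\tilde f)(X^{\tilde\alpha},m^{\tilde\alpha})].
\]
The bounds \eqref{two} and \eqref{three} do not depend on $x$. So Lemma \ref{lem:gap} gives
\[
\Gap_g(\tilde\alpha)\le C\,\E\left[\eps^4\rho^4+\eps^6|U|_4^6+\eps^2|U|_2^2D^2+D^4\right].
\]
The moment bounds of Step 2 and $\|U\|_8\le C$ now yield \eqref{goal}. \qed

\end{document}
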